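# A Hartogs-Type Theorem for the Kolmogorov Widths of Hybrid-Type Problems: Sharp Inequalities and Classification of Decay Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive reduced bases such as the *Deep Orthogonal Decomposition (DOD)* target problems of hybrid type, whose solution manifold is hard to approximate linearly but becomes easy once certain parameters are frozen. We ask how the different ways of freezing parameters constrain each other. We show that two adaptive bases of dimensions $n_1,n_2$, depending on independent parameters, can be merged into one static space of dimension $4n_1n_2/\delta$. Outside a set of measure $\delta$, its error is at most twice the sum of their errors. No regularity is needed, and the dimension is optimal up to a constant. We then determine all possible decay rates for any number of parameters. If $n^{-1/s_I}$ is the best $L^r$ rate with the parameters in $I$ left free, then $I\mapsto s_I+r$ is fractionally subadditive, and there is no other restriction. In particular, for almost-everywhere rates, parameters that are harmless one at a time are harmless together. Moreover, two opposite hybrid splittings force the POD error to be $O(N^{-1/2})$, and this exponent is sharp.

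## 1 Introduction

Design, control and uncertainty quantification require many evaluations of a parametrized PDE. Projection-based reduced order models make these affordable when the Kolmogorov widths of the solution manifold decay quickly. For transport and moving fronts they often do not [1, 2].

One remedy is to let the basis depend on some of the parameters. Franco, Manzoni, Zunino and Hesthaven [3] introduced the DOD for this purpose, and Franco [4] studied the measurability and continuity of such bases. Kotowski and Ohlberger [5] extended the method to parabolic problems. Their analysis is motivated by a *hybrid-type* assumption: the widths of the full manifold decay slowly, while those of the submanifolds with frozen $(\mu,t)$ decay quickly. In these works the splitting of the parameters is given in advance.

This raises a question. Can a problem be of hybrid type in both directions, so that it is easy for frozen $(\mu,t)$, easy for frozen $\nu$, and hard when all parameters vary? More generally, which decay rates can the submanifolds of one solution manifold have together?

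Width estimates based on joint holomorphy [6, 7] do not answer this, because fast decay along submanifolds implies no smoothness. Tensorizing interpolation operators does not answer it either, because the local bases and their coefficients may depend arbitrarily on the frozen parameters. The closest result we know is algebraic. Briët, Christandl, Leigh, Shpilka and Zuiddam [8, Theorem 1.13] proved that, over a large enough field, the flattening rank of a third-order tensor in one direction is at most the product of the maximal ranks in its slice spans in the other two. This concerns exact ranks of bilinear maps. A qualitative analogue is Hartogs' theorem on separate analyticity, whose real version also has an exceptional set [9].

In this article we answer the question for arbitrary bounded measurable maps. Theorems 4 and 5 merge adaptive bases into a static one, with explicit constants. Theorems 6 and 7 show that the decay rates obey inequalities of Loomis–Whitney and Shearer type [10, 11], with an exact correction term for the error norm, and obey nothing else. As a by-product, Proposition 10 gives a version of the inequality in [8] that holds for approximate ranks. To our knowledge these statements are new.

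The proofs use two known ideas. The first is the change of inner product due to Tyler, Barthe and Forster [12, 13, 14], which Dvir and Hu applied to subspace arrangements [15]. We use a constrained form that alters the inner product only on a small subspace. The second is Lieb's concavity theorem [16]. It yields a matrix form of Finner's inequality [17], closely related to the quantum Shearer inequalities in [18, 19].

Section 2 fixes the setting and Section 3 proves the merging theorems. Section 4 classifies the rates and compares POD with DOD. Section 5 contains extremal examples. The auxiliary lemmas are proved in the appendix.

## 2 Mathematical Formulation of the Problem

Let $H$ be a separable real Hilbert space, and write $P_V$ for the orthogonal projector onto a subspace $V$. The Kolmogorov width of $\mathcal S\subset H$ is
$$d_N(\mathcal S)=\inf_{\dim W\le N}\ \sup_{z\in\mathcal S}\operatorname{dist}(z,W).$$

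**Assumption 1.** The parameter space $(X,\lambda)=\prod_{i=1}^k(X_i,\lambda_i)$ is a product of probability spaces. The parameter-to-solution map $u:X\to H$ is bounded and measurable.

We write $\mathbb E$ for integration against $\lambda$, $[k]=\{1,\dots,k\}$ and $x_I=(x_i)_{i\in I}$. In [5] one has $x=(\mu,\nu,t)$. Both the continuous parameter domain and the tensor-product training set used there satisfy Assumption 1.

**Definition 1 (Adaptive spaces).** Let $I\subset[k]$. An *$I$-space* of dimension at most $n$ is a map $V(x)=\operatorname{span}\{v_1(x),\dots,v_n(x)\}$, where the $v_j:X\to H$ are measurable and do not depend on $x_I$. We call the parameters in $I$ *free* and the others *frozen*.

A $[k]$-space is a static subspace, such as a POD space. The DOD of [5] spans a $\{\nu\}$-space.

**Definition 2 (Decay profile).** Let $0<r\le\infty$ and $I\neq\emptyset$. We define $s_I^{(r)}\in[0,\infty]$ as the infimum of all $s>0$ for which there are $I$-spaces $V_n$ of dimension at most $n$ with
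$$\|\operatorname{dist}(u,V_n)\|_{L^r(\lambda)}=O(n^{-1/s}).$$
For $r=0$ we require instead that $\operatorname{dist}(u(x),V_n(x))=O(n^{-1/s})$ for almost every $x$, with a constant that may depend on $x$.

Thus $1/s_I^{(r)}$ is the best algebraic rate. An $I$-space is a $K$-space for every $K\subset I$, so the profile is monotone in $I$.

**Remark 1.** For $r=2$ the profile describes the mean-square POD errors of the submanifolds, averaged over the frozen parameters. For $r=\infty$ and continuous $u$ on a box, it describes their largest Kolmogorov width, as in [5, Assumption 1]. Indeed, by uniform continuity, nearly optimal spaces can be chosen piecewise constant in the frozen parameters. Profiles vanish if $\dim H<\infty$. For discretized problems the relevant statements are Theorems 4 and 5 and Propositions 9 and 10, whose constants do not depend on $\dim H$.

**Definition 3 (Fractional cover).** A *fractional cover* of a nonempty set $K\subset[k]$ consists of nonempty sets $I_1,\dots,I_m\subset[k]$ and weights $w_a>0$ with
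$$\sum_{a:\,i\in I_a}w_a\ge1\qquad\text{for all }i\in K.$$
Its *excess* is $\kappa=\sum_aw_a-1\ge0$.

## 3 Merging Adaptive Bases

### 3.1 Auxiliary results

The first lemma provides the static space. It contracts a small subspace until the adaptive spaces have no preferred direction left.

**Lemma 1 (Partial Forster transform).** Let $\dim H<\infty$. Let $V_1,\dots,V_m$ be adaptive spaces of dimensions at most $n_1,\dots,n_m$, and let $\theta_a>0$. There is a symmetric operator $0\le F\le\mathrm{Id}$ such that $W=\operatorname{ran}(\mathrm{Id}-F)$ satisfies
$$\dim W\le\sum_a\theta_an_a,\qquad\sum_a\theta_a\,\mathbb EP_{FV_a}\le\mathrm{Id}.$$

Since $z-Fz\in W$ and $\|F\|\le1$, every $z\in H$ and every subspace $V$ satisfy
$$\operatorname{dist}(z,W)\le\|Fz\|,\qquad\|(\mathrm{Id}-P_{FV})Fz\|\le\operatorname{dist}(z,V).\tag{3.1}$$

**Lemma 2 (Matrix Finner inequality).** Let $A_a(x)$ be measurable symmetric matrices with spectra in a fixed compact subset of $(0,\infty)$, and suppose that $A_a$ does not depend on $x_{I_a}$. If $c_a\ge0$ and $\sum_{a:\,i\notin I_a}c_a\le1$ for all $i$, then
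$$\mathbb E\operatorname{tr}\exp\Big(\sum_ac_a\log A_a\Big)\le\operatorname{tr}\exp\Big(\sum_ac_a\log\mathbb EA_a\Big).$$

**Lemma 3.** It suffices to prove Theorems 4 and 5 below for $\dim H<\infty$.

### 3.2 Disjoint sets of frozen parameters

The merging theorems do not involve $u$. They hold for all vectors of $H$ simultaneously.

**Theorem 4.** Let $m\ge2$ and $0<\delta<1$. Let $V_a$ be an $I_a$-space of dimension at most $n_a$ for $a=1,\dots,m$, and suppose that the sets $[k]\setminus I_a$ are pairwise disjoint. Then there are a subspace $W$ and a set $G$ with $\lambda(G)\ge1-\delta$ such that
$$\dim W\le(m-1)\Big(\frac{4n_1\cdots n_m}{\delta}\Big)^{1/(m-1)}$$
and
$$\operatorname{dist}(z,W)\le2\sum_{a=1}^m\operatorname{dist}(z,V_a(x))\qquad\text{for all }x\in G,\ z\in H.$$

*Proof.* Put $L=(4n_1\cdots n_m/\delta)^{1/(m-1)}$ and apply Lemma 1 to $V_1,\dots,V_{m-1}$ with $\theta_a=L/n_a$. Then $\dim W\le(m-1)L$. The projectors $P_a=P_{FV_a}$, $a\le m$, are independent, and $\mathbb EP_a\le(n_a/L)\,\mathrm{Id}$ for $a<m$.

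If $Y$ is a bounded random matrix independent of $P_a$ and $a<m$, then in the Hilbert–Schmidt norm
$$\mathbb E\|P_aY\|_{\rm HS}^2=\mathbb E\operatorname{tr}\big(Y^T(\mathbb EP_a)Y\big)\le\frac{n_a}{L}\,\mathbb E\|Y\|_{\rm HS}^2 .$$
We apply this $m-1$ times and use $\|P_m\|_{\rm HS}^2\le n_m$ to obtain
$$\mathbb E\|P_1\cdots P_m\|_{\rm HS}^2\le\frac{n_1\cdots n_m}{L^{m-1}}=\frac\delta4 .$$
By Markov's inequality, $G=\{\|P_1\cdots P_m\|_{\rm HS}\le1/2\}$ has measure at least $1-\delta$.

As in sequential decoding [20], we now use the identity
$$\mathrm{Id}-P_1\cdots P_m=\sum_aP_1\cdots P_{a-1}(\mathrm{Id}-P_a).$$
On $G$ it gives $\|Fz\|\le\frac12\|Fz\|+\sum_a\|(\mathrm{Id}-P_a)Fz\|$. The claim follows from (3.1). ∎

For $m=2$ the dimension is at most $4n_1n_2/\delta$. For $m=3$, freezing $\mu$, $\nu$ and $t$ in turn gives $4\sqrt{n_\mu n_\nu n_t/\delta}$.

### 3.3 Arbitrary fractional covers

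When the frozen sets overlap, the projectors are no longer independent. We then use a nested sequence of spaces for each $I_a$.

**Theorem 5.** Let $(I_a,w_a)$ be a fractional cover of $[k]$ with excess $\kappa>0$, and let $0<\delta<1$. For each $a$ let $V_{a,0}\subset V_{a,1}\subset\cdots$ be $I_a$-spaces, where $V_{a,j}$ has dimension at most $2^jn_a$ and $n_a\in\mathbb N$. Then there are a subspace $W$ and a set $G$ with $\lambda(G)\ge1-\delta$ such that
$$\dim W\le8\Big(\frac2\delta\Big)^{\kappa}\prod_an_a^{w_a}$$
and
$$\operatorname{dist}(z,W)^2\le\sum_aw_a\sum_{j\ge0}\operatorname{dist}(z,V_{a,j}(x))^2\qquad\text{for all }x\in G,\ z\in H.$$

*Proof.* Choose $J$ with $2^J\ge\dim H$ and replace $V_{a,j}$ by $H$ for $j\ge J$. This only decreases the right-hand side. Put
$$D=\prod_an_a^{w_a},\qquad N=8(2/\delta)^\kappa D.$$
Apply Lemma 1 to the spaces $V_{a,j}$, $j\le J$, with the weights
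$$\theta_{a,j}=\frac{N\,w_a\,4^{-j}}{2(1+\kappa)\,n_a}.$$
Since $\sum_{a,j}\theta_{a,j}2^jn_a\le N$, we have $\dim W\le N$. If $F=0$, then $W=H$ and we are done. Otherwise we regard all operators below as acting on $\operatorname{ran}F$. Set $P_{a,j}=P_{FV_{a,j}}$, so that $P_{a,J}=\mathrm{Id}$, and define
$$A_a=\frac1{n_a}\sum_{j=0}^J4^{-j}P_{a,j},\qquad\Psi=\operatorname{tr}\exp\Big(\sum_a\frac{w_a}\kappa\log A_a\Big).$$

*Step 1: the mean of $\Psi$.* Each $A_a$ is uniformly positive definite and has trace at most $2$. By Lemma 1, the average
$$\bar A=\sum_a\frac{w_a}{1+\kappa}\,\mathbb EA_a$$
satisfies $\bar A\le(2/N)\,\mathrm{Id}$, and its trace is at most $2$. The cover condition gives $\sum_{a:\,i\notin I_a}w_a\le\kappa$, so Lemma 2 applies with $c_a=w_a/\kappa$. The logarithm is operator concave and $\operatorname{tr}\exp$ is monotone. Therefore
$$\mathbb E\Psi\le\operatorname{tr}\exp\Big(\frac{1+\kappa}\kappa\log\bar A\Big)=\operatorname{tr}\bar A^{1+1/\kappa}\le2\Big(\frac2N\Big)^{1/\kappa}=\delta\,(4D)^{-1/\kappa}.$$
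Hence $G=\{\Psi\le(4D)^{-1/\kappa}\}$ has measure at least $1-\delta$.

*Step 2: a pointwise lower bound.* The projectors $P_{a,j}$ increase with $j$. Put $P_{a,-1}=0$. On the range of $P_{a,j}-P_{a,j-1}$, the operator $A_a$ is a scalar not smaller than $4^{-j}/n_a$, while $\sum_{l<J}(\mathrm{Id}-P_{a,l})$ equals $j$. Thus
$$\log A_a\ge-(\log n_a)\,\mathrm{Id}-(\log4)\sum_{j<J}(\mathrm{Id}-P_{a,j}).$$
For symmetric $Y$ and a unit vector $v$ we have $\log\operatorname{tr}e^Y\ge\langle v,Yv\rangle$. Consequently, every unit vector $v\in\operatorname{ran}F$ satisfies
$$\kappa\log\Psi\ge-\log D-(\log4)\sum_aw_a\sum_{j<J}\|(\mathrm{Id}-P_{a,j})v\|^2 .$$
On $G$ the left-hand side is at most $-\log D-\log4$, so the double sum is at least $1$. By homogeneity,
$$\|Fz\|^2\le\sum_aw_a\sum_{j<J}\|(\mathrm{Id}-P_{a,j})Fz\|^2\qquad\text{for all }z\in H.$$
The claim follows from (3.1). ∎

## 4 Analysis of the Decay Rates

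### 4.1 Upper bounds

**Theorem 6.** Let $0\le r<\infty$. Under Assumption 1, every fractional cover $(I_a,w_a)$ of a nonempty set $K\subset[k]$ satisfies
$$s_K^{(r)}+r\le\sum_aw_a\big(s_{I_a}^{(r)}+r\big).\tag{4.1}$$

*Proof.* We omit the superscript and assume that the right-hand side is finite. By monotonicity we may replace $I_a$ by $I_a\cap K$ and discard empty sets. If $\kappa=0$, all remaining sets equal $K$ and the claim is trivial. So let $\kappa>0$.

Fix $t_a>s_{I_a}$ and $I_a$-spaces $U_{a,n}$ of dimension at most $n$ with error $O(n^{-1/t_a})$. For $L\in\mathbb N$ put
$$n_a=2\lceil2^{Lt_a}\rceil,\qquad V_{a,j}=\sum_{l=0}^jU_{a,\,2^{l-1}n_a},\qquad E_L=\sum_a\sqrt{w_a}\sum_{j\ge0}\operatorname{dist}(u,V_{a,j}).$$
The spaces $V_{a,j}$ are nested and have dimension at most $2^jn_a$. Their errors are $O(2^{-L}2^{-j/t_a})$. For $r>0$, subadditivity of $\|\cdot\|_{L^r}^{\min(1,r)}$ gives $\|E_L\|_{L^r}=O(2^{-L})$. For $r=0$ we get $E_L(x)=O(2^{-L})$ almost everywhere.

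Set $\delta_L=2^{-Lr}$ if $r>0$, and $\delta_L=1/(2L^2)$ if $r=0$. For each value $y$ of $x_{[k]\setminus K}$, apply Theorem 5 on $\prod_{i\in K}X_i$ with $z=u(x)$. We obtain a space of dimension at most
$$N_L=\Big\lfloor8(2/\delta_L)^\kappa\prod_an_a^{w_a}\Big\rfloor=O(L^{2\kappa}2^{Lt}),\qquad t=\sum_aw_at_a+\kappa r,$$
whose error exceeds $E_L$ with conditional probability at most $\delta_L$.

To make this space measurable in $y$, enumerate the spaces spanned by $N_L$ vectors from a countable dense subset of $H$. Since $u$ is bounded, for each $y$ one of them has error exceeding $E_L+2^{-L}$ with conditional probability at most $\delta_L$. These probabilities are measurable in $y$ by Fubini's theorem. Taking the first suitable space therefore defines a $K$-space $W_L$ with
$$\lambda\{\operatorname{dist}(u,W_L)>E_L+2^{-L}\}\le\delta_L .$$

On the exceptional set the error is at most $\sup\|u\|$. For $r>0$ this gives $\|\operatorname{dist}(u,W_L)\|_{L^r}=O(2^{-L})$. For $r=0$ the Borel–Cantelli lemma gives the same order almost everywhere. In both cases $s_K\le t$, and we let $t_a\downarrow s_{I_a}$. ∎

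### 4.2 Lower bounds

We use the following elementary fact, which follows from $\sum_j\|P_Ve_j\|^2\le\dim V$.

(∗) If $e_1,\dots,e_q$ are orthonormal and $\dim V\le q/4$, then at least $q/2$ of them have distance at least $1/\sqrt2$ from $V$.

In each dimension, fix a Lipschitz function on the unit cube with values in $[0,1]$ that vanishes on the boundary and equals $1$ on at least half of the volume. For a box $Q$, let $\phi_Q$ be its affine rescaling to $Q$, extended by zero.

**Theorem 7.** Let $X_i=[0,1]^{p_i}$ with Lebesgue measure and $p_i\ge1$. Let numbers $s_I\in[0,\infty)$ be given for all nonempty $I\subset[k]$.

1. Let $0\le r<\infty$. If the $s_I$ satisfy all inequalities (4.1), then there is a continuous $u:X\to\ell^2$ with $s_I^{(r)}=s_I$ for all $I$. If $r=0$ and $s_{\{i\}}\le p_i$ for all $i$, then $u$ can be chosen Lipschitz.
2. If the $s_I$ are monotone in $I$, then there is a continuous $u:X\to\ell^2$ with $s_I^{(\infty)}=s_I$ for all $I$.

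*Proof.* The profile of a finite orthogonal sum of maps is the maximum of their profiles. For one inequality we add the spaces, and for the other we project them onto a summand. It therefore suffices to construct, for each $K$ with $s_K>0$, a map $u^K$ whose profile is at most $s_I$ at every $I$ and at least $s_K$ at $K$.

*Part 1.* By (4.1), the minimum of $\sum_aw_a(s_{I_a}+r)$ over the fractional covers of $K$ is $s_K+r$. Linear programming duality, as in [21], yields numbers $b_i\ge0$, $i\in K$, with
$$\sum_{i\in K}b_i=s_K+r,\qquad\sum_{i\in I\cap K}b_i\le s_I+r\quad\text{for all }I.$$

At level $l$, divide $X_i$ into $\lceil2^{lb_i/p_i}\rceil^{p_i}$ congruent cubes for each $i\in K$. Their products form $M_l\asymp2^{l(s_K+r)}$ cells. An *$I$-row* is the set of cells obtained by fixing one cube for each $i\in K\setminus I$. It has $O(2^{l(s_I+r)})$ cells.

Select each cell independently with probability $2^{-lr}$. We claim that for all large $l$, say $l\ge l_0$, some outcome has the following properties, with $C$ independent of $l$:

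- The number $q_l$ of selected cells lies between $\frac12\,2^{-lr}M_l$ and $2\cdot2^{-lr}M_l$.
- For every $I$, each $I$-row contains at most $Cl\,2^{ls_I}$ selected cells.

The first property has probability tending to $1$ by Chebyshev's inequality, since $s_K>0$. For the second, a binomial variable $Z$ satisfies the Chernoff bound $\mathbb P(Z\ge y)\le2^{-y}$ for $y\ge6\,\mathbb EZ$. There are only $2^{O(l)}$ rows, so a union bound proves the claim for large $C$.

Assign orthonormal vectors $e_Q$ to the selected cells of all levels, and put
$$u^K(x)=\sum_{l\ge l_0}\epsilon_l\sum_{Q\text{ selected at level }l}\phi_Q(x_K)\,e_Q,\qquad\epsilon_l=\begin{cases}1/l,&r>0,\\2^{-l}/l,&r=0.\end{cases}$$
The levels are orthogonal and $\sum\epsilon_l^2<\infty$, so $u^K$ is continuous. If $r=0$ and $s_{\{i\}}\le p_i$ for all $i$, then $b_i\le p_i$ and all sides of a level-$l$ cell have length at least $2^{-l}$. Level $l$ then has Lipschitz constant $O(1/l)$, so $u^K$ is Lipschitz by orthogonality.

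For the upper bound, fix $I$. Let $V_L(x)$ be spanned by the $e_Q$ of level at most $L$ for which the interior of $Q$ contains a point agreeing with $x$ on $K\setminus I$. At each level these cells lie in one $I$-row. So $V_L$ is an $I$-space of dimension $O(L^22^{Ls_I})$, and it contains the levels up to $L$ of $u^K(x)$. For $r>0$ the remainder is bounded and supported on a set of measure $O(2^{-Lr})$. For $r=0$ it is uniformly $O(2^{-L})$. In both cases the error is $O(2^{-L})$, so the profile at $I$ is at most $s_I$.

For the lower bound, take any $K$-space of dimension at most $\lfloor q_l/4\rfloor\asymp2^{ls_K}$. Freeze $x_{[k]\setminus K}$, project onto level $l$ and apply (∗). This shows that
$$\text{the error is at least }\epsilon_l/\sqrt2\text{ on a set of measure at least }\frac{q_l}{4M_l}\ge\frac{2^{-lr}}8.\tag{4.2}$$
For $r>0$ the $L^r$ error is thus at least $c\,2^{-l}/l$. For $r=0$ and any sequence of $K$-spaces, the error is at least $c\,2^{-l}/l$ for infinitely many $l$ on a set of measure at least $1/8$. Either conclusion excludes the order $O(n^{-1/s})$ for $s<s_K$.

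*Part 2.* For $i\in K$ choose disjoint cubes $Q_{i,1},Q_{i,2},\dots$ in $X_i$ and put
$$u^K(x)=\sum_{j\ge1}j^{-1/s_K}\prod_{i\in K}\phi_{Q_{i,j}}(x_i)\,e_j .$$
This map is continuous. If $K\not\subset I$, one frozen parameter determines the only possible nonzero term, so a one-dimensional $I$-space is exact. If $K\subset I$, the span of $e_1,\dots,e_n$ has error at most $n^{-1/s_K}$, while (∗) with $q=4n$ gives the lower bound $(4n)^{-1/s_K}/\sqrt2$. The profile at such $I$ is therefore $s_K\le s_I$. ∎

### 4.3 Comparison of static and adaptive bases

Theorems 6 and 7 describe all finite profiles for every $r\in[0,\infty]$. For two groups of parameters and $r<\infty$, the possible values are exactly
$$\max(s_{\{1\}},s_{\{2\}})\le s_{\{1,2\}}\le s_{\{1\}}+s_{\{2\}}+r.$$
For the three groups of [5] there is also the constraint
$$2s_{\{\mu,\nu,t\}}\le s_{\{\mu,\nu\}}+s_{\{\mu,t\}}+s_{\{\nu,t\}}+r.$$

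The comparison in [5, Section 4.3] measures the gain of the DOD by $1/\alpha-1/\beta$, where $\alpha$ is the POD rate and $\beta$ the rate for frozen $(\mu,t)$. If $\alpha$ is the best POD rate, Theorem 6 bounds this gain by $s^{(2)}_{\{\mu,t\}}+2$.

For almost-everywhere rates the hybrid splitting is canonical. It can be found by testing one parameter at a time.

**Corollary 8.** Let $K_0=\{i:s^{(0)}_{\{i\}}=0\}$ and put $s^{(0)}_\emptyset=0$. Then
$$s_K^{(0)}=s^{(0)}_{K\setminus K_0}\le\sum_{i\in K}s^{(0)}_{\{i\}}\qquad\text{for all }K.$$
In particular, the error with free set $K$ decays faster than every power if and only if $K\subset K_0$.

*Proof.* Use monotonicity, and apply (4.1) to the cover of $K$ by $K\setminus K_0$ and the singletons in $K\cap K_0$. For the inequality, use the cover by all singletons. ∎

We now return to the opening question, with $k=2$, $x_1=(\mu,t)$ and $x_2=\nu$. We write $\tau_N=\inf_{\dim W\le N}\|\operatorname{dist}(u,W)\|_{L^2}$ for the POD error.

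**Proposition 9.** Let $\|u\|\le C_0$ and $\beta,\gamma>0$. Suppose that for every $n$ there are adaptive spaces $V_n(x_1)$ and $V'_n(x_2)$ of dimension at most $n$ such that, everywhere,
$$\operatorname{dist}(u,V_n)\le C_0n^{-\beta},\qquad\operatorname{dist}(u,V'_n)\le C_0n^{-\gamma}.$$
Put $\alpha=\beta\gamma/(\beta+\gamma)$.

1. For all $N\in\mathbb N$ and $0<\delta<1$ there is a set $G$ with $\lambda(G)\ge1-\delta$ and
$$d_N(u(G))\le4C_0\big(16/(\delta N)\big)^\alpha.$$
2. If $\alpha\ne1/2$, then $\tau_N\le C_\alpha C_0N^{-\min(\alpha,1/2)}$. If $\alpha=1/2$, then $\tau_N\le CC_0N^{-1/2}\log N$ for $N\ge2$.

*Proof.* Let $0<\varepsilon\le1$, and use Theorem 4 with $n_1=\lceil\varepsilon^{-1/\beta}\rceil$ and $n_2=\lceil\varepsilon^{-1/\gamma}\rceil$. For every real $N>0$ it gives a space $W$ with $\dim W\le N$ and
$$\lambda\{\operatorname{dist}(u,W)>4C_0\varepsilon\}\le16\,\varepsilon^{-1/\alpha}/N.\tag{4.3}$$
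(If the right-hand side is at least $1$, take $W=\{0\}$.) The choice $\varepsilon=(16/(\delta N))^\alpha$ proves the first claim when $\delta N\ge16$. Otherwise that claim is trivial.

For the second claim let $N\ge2$ and put
$$L=\lceil\alpha\log_2N\rceil,\qquad\rho_l=2^{l(1/(2\alpha)-1)},\qquad\rho=\sum_{l=1}^L\rho_l.$$
For $l\le L$, apply (4.3) with $\varepsilon=2^{-l}$ and dimension $N\rho_l/\rho$. The sum $W$ of these spaces has dimension at most $N$. Splitting the range of the error dyadically gives
$$\mathbb E\operatorname{dist}(u,W)^2\le16C_0^2\Big(4^{-L}+\sum_{l=1}^L4^{1-l}\,\frac{16\cdot2^{l/\alpha}\rho}{N\rho_l}\Big)=16C_0^2\Big(4^{-L}+\frac{64\rho^2}N\Big).$$
Finally, $\rho^2$ is $O(1)$ for $\alpha>1/2$, $O(\log^2N)$ for $\alpha=1/2$, and $O(N^{1-2\alpha})$ for $\alpha<1/2$. ∎

Fast decay in [5, Assumption 1] means a rate greater than $1$. If it holds for both splittings, then $\alpha>1/2$ and hence $\tau_N=O(N^{-1/2})$.

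The limitation to $N^{-1/2}$ comes from concentration on small parameter sets. It disappears when such concentration is excluded.

**Proposition 10.** Let $k=2$ and $\Lambda\ge1$, and suppose that $\|\langle u,h\rangle\|_{L^4}\le\Lambda\|\langle u,h\rangle\|_{L^2}$ for all $h\in H$. Let $V(x_1)$ and $V'(x_2)$ have dimensions at most $n_1$ and $n_2$. Then
$$\tau_N\le4\|\operatorname{dist}(u,V)\|_{L^2}+4\|\operatorname{dist}(u,V')\|_{L^2}\qquad\text{for }N\ge64\Lambda^4n_1n_2 .$$

*Proof.* Take $W$ and $G$ from Theorem 4 with $\delta=(2\Lambda)^{-4}$, and put $f=\operatorname{dist}(u,W)$. For an orthonormal basis $(h_j)$ of $W^\perp$,
$$\|f\|_{L^4}^2\le\sum_j\|\langle u,h_j\rangle\|_{L^4}^2\le\Lambda^2\|f\|_{L^2}^2.$$
Hölder's inequality gives $\|f\,1_{X\setminus G}\|_{L^2}\le\delta^{1/4}\|f\|_{L^4}\le\frac12\|f\|_{L^2}$. Hence $\|f\|_{L^2}\le2\|f\,1_G\|_{L^2}$, and Theorem 4 bounds the right-hand side. ∎

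**Remark 2.** Let $\mathcal T=(\mathcal T_{ij})$ be a third-order tensor with $\mathcal T_{ij}\in\mathbb R^d$. Put $u(\xi,\zeta)=\sum_{i,j}\xi_i\zeta_j\mathcal T_{ij}$ for independent uniform sign vectors $\xi,\zeta$. The bound $\mathbb E|B\xi|^4\le3\|B\|_{\rm HS}^4$, used twice, shows that $\Lambda^4=9$ is admissible. Let $\Delta_n$ denote the Frobenius distance to the matrices of rank at most $n$, and let $\mathcal T_{(3)}$ be the matrix with columns $\mathcal T_{ij}$. Proposition 10 becomes
$$\Delta_{576\,n_1n_2}(\mathcal T_{(3)})\le4\big(\mathbb E\,\Delta_{n_1}(\mathcal T(\xi,\cdot))^2\big)^{1/2}+4\big(\mathbb E\,\Delta_{n_2}(\mathcal T(\cdot,\zeta))^2\big)^{1/2}.$$
When the right-hand side vanishes, this is the real case of [8, Theorem 1.13] up to the constant $576$.

## 5 Extremal Examples

All examples are defined on $X=[0,1]^2$ with Lebesgue measure.

**The dimension in Theorem 4.** Let $\delta\le1/2$ and $J=\lfloor1/(2\delta)\rfloor$. Place $J$ squares of side $1/J$ along the diagonal, and cut each into a grid of $n_1n_2$ equal rectangles. Let $u$ take orthonormal values on the rectangles and vanish elsewhere. Then $u$ lies in adaptive spaces of dimensions $n_1$ and $n_2$, one for each frozen coordinate. A space containing $u(x)$ outside a set of measure $\delta$ must contain at least half of the $Jn_1n_2$ values. Its dimension is therefore at least $n_1n_2/(8\delta)$. So for $m=2$ the bound is sharp up to a factor $32$.

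**The exponent $\alpha$ in Proposition 9.** Take the map $u^K$ from the proof of Theorem 7 with $r=0$, $K=\{1,2\}$ and $(b_1,b_2)=(1/\gamma,1/\beta)$. All cells are selected, so the two spaces $V_L$ have dimensions $O(2^{L/\beta})$ and $O(2^{L/\gamma})$ and uniform error $O(2^{-L})$. The hypotheses of Proposition 9 hold. By (4.2), every $N$-dimensional space has error at least $cN^{-\alpha}/\log N$ on a set of measure at least $1/8$.

**The exceptional set and the exponent $1/2$.** Choose disjoint intervals in $[0,1]$ of lengths $1/(2l^2)$, $l\ge1$, and divide the $l$-th into $2^l$ equal intervals $Q$. Put
$$u(x_1,x_2)=\sum_{l\ge1}\frac1l\sum_{Q\text{ of level }l}\phi_Q(x_1)\,\phi_Q(x_2)\,e_Q .$$
This map is continuous, and freezing either coordinate leaves a set contained in a line. By (∗), a space of dimension $N\le2^l/4$ has error at least $1/(\sqrt2\,l)$ on a set of measure at least $2^{-l}/(32l^4)$. Hence, for $N\ge2$,
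$$d_N(u(X))\ge\frac c{\log N},\qquad\tau_N\ge\frac{c}{N^{1/2}(\log N)^3}.$$
So the exceptional set cannot be removed, and the exponent $1/2$ cannot be improved for any $\beta$ and $\gamma$.

## 6 Conclusion

We have determined how the decay rates of the submanifolds of a solution manifold constrain each other. In the uniform norm, monotonicity is the only constraint. In $L^r$ and almost everywhere, the constraints are exactly the inequalities (4.1). A problem can thus be of hybrid type in two opposite directions, but its slow decay is then confined to parameter sets of small measure. Outside those sets, a static space attains the rate $\beta\gamma/(\beta+\gamma)$.

Our results concern dimensions of spaces and do not bound network sizes or training costs. The extremal maps are constructed directly, so a particular PDE may admit better rates. We do not know whether Theorem 5 holds for every cover with a single space per set $I_a$ and a constant factor in the error, as Theorem 4 does for disjoint frozen sets.

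## Appendix A: Matrix Analysis

**Theorem 11 (Lieb [16]).** Let $Y$ be symmetric, and let $c_a\ge0$ with $\sum_ac_a\le1$. Then
$$(A_1,\dots,A_m)\mapsto\operatorname{tr}\exp\Big(Y+\sum_ac_a\log A_a\Big)$$
is jointly concave on positive definite matrices.

This form follows from the joint convexity of $S(Z\|A)=\operatorname{tr}Z(\log Z-\log A)$, as in [22]. With $A_0=\mathrm{Id}$ and $c_0=1-\sum_{a\ge1}c_a$, the function equals
$$\max_{Z>0}\Big\{\operatorname{tr}Z(Y+\mathrm{Id})-\sum_{a\ge0}c_aS(Z\|A_a)\Big\},$$
which is a partial maximum of a jointly concave function.

## Appendix B: Proofs of the Auxiliary Results

*Proof of Lemma 1.* Choose measurable linear maps $B_a(x):\mathbb R^{n_a}\to H$ with range $V_a(x)$ and norm at most $1$. For $\eta>0$ consider
$$\Phi(R)=\log\det R-\sum_a\theta_a\,\mathbb E\log\det(\eta\,\mathrm{Id}+B_a^TRB_a),\qquad0<R\le\mathrm{Id}.$$
The sum is bounded and smooth in $R$, and $\log\det R\to-\infty$ as $R$ becomes singular. So $\Phi$ has a maximizer $R$. The gradient there is
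$$\Gamma=R^{-1}-\sum_a\theta_a\,\mathbb E\,B_a(\eta\,\mathrm{Id}+B_a^TRB_a)^{-1}B_a^T .$$
All directions $-zz^T$ are admissible, so $\Gamma\ge0$. The direction $\mathrm{Id}-R$ is admissible, so $\operatorname{tr}\Gamma(\mathrm{Id}-R)\le0$. Both factors are positive semidefinite, and therefore $\Gamma(\mathrm{Id}-R)=0$.

Put $F_\eta=R^{1/2}$, $C_a=F_\eta B_a$ and $Z_a=C_a(\eta\,\mathrm{Id}+C_a^TC_a)^{-1}C_a^T$. Then
$$Z:=\sum_a\theta_a\,\mathbb EZ_a=\mathrm{Id}-F_\eta\Gamma F_\eta$$
satisfies $0\le Z\le\mathrm{Id}$. The space $\operatorname{ran}(\mathrm{Id}-F_\eta)=\operatorname{ran}(\mathrm{Id}-R)$ is invariant under $F_\eta$ and annihilated by $\Gamma$, so $Z$ is the identity on it. Its dimension is thus at most $\operatorname{tr}Z\le\sum_a\theta_an_a$.

Now let $\eta\to0$ along a sequence with $F_\eta\to F$. The rank bound passes to the limit. For every $z$,
$$\langle z,Z_az\rangle=\max_c\big\{2\langle z,F_\eta B_ac\rangle-\|F_\eta B_ac\|^2-\eta|c|^2\big\}.$$
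Its limit inferior is therefore at least
$$\sup_c\big\{2\langle z,FB_ac\rangle-\|FB_ac\|^2\big\}=\|P_{FV_a}z\|^2.$$
Fatou's lemma and $Z\le\mathrm{Id}$ give $\sum_a\theta_a\,\mathbb E\|P_{FV_a}z\|^2\le\|z\|^2$. ∎

*Proof of Lemma 2.* Fix all variables except $x_1$. The terms with $1\in I_a$ are then constant, and their sum plays the role of $Y$ in Theorem 11. The remaining coefficients sum to at most $1$. By Jensen's inequality, the integral over $x_1$ is at most the same trace with each $A_a$ replaced by its mean over $x_1$. These means again satisfy the hypotheses. Repeat the argument for $x_2,\dots,x_k$. ∎

*Proof of Lemma 3.* Both theorems assert that $\dim W\le N$ and $\operatorname{dist}(z,W)\le e(x,z)$ on $G$, where $N$ does not depend on $H$ and $e$ is a nondecreasing function of the distances from $z$ to the adaptive spaces.

Let $\Pi_l$ be finite-rank orthogonal projectors converging strongly to $\mathrm{Id}$. Apply the finite-dimensional theorem in $\Pi_lH$ to the projected adaptive spaces, and obtain $W_l$ and $G_l$. Projection does not increase distances, so
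$$\|\Pi_lz\|^2-\langle z,P_{W_l}z\rangle=\operatorname{dist}(\Pi_lz,W_l)^2\le e(x,z)^2\qquad\text{for }x\in G_l,\ z\in H.$$

Pass to a subsequence along which $P_{W_l}\to P$ in the weak operator topology. Then $0\le P\le\mathrm{Id}$. All minors of order $\lfloor N\rfloor+1$ vanish in the limit, so $W=\operatorname{ran}P$ has dimension at most $N$, and $P\le P_W$.

Let $G$ be the set of points lying in infinitely many $G_l$ of this subsequence. Then $\lambda(G)\ge1-\delta$, and for $x\in G$ and $z\in H$,
$$\operatorname{dist}(z,W)^2\le\|z\|^2-\langle z,Pz\rangle\le e(x,z)^2 .$$
∎
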